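# When Sampling Noise Minimizes Maximum Regret: Least Squares Plug-In Treatment Choice with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominitz and Manski (2025) conjectured that the sampling noise in a plug-in prediction may approximate the benefit of deliberately randomizing treatment. I show that it can deliver the whole benefit. Covariates are atomless, the regressors satisfy moment and regularity conditions, and the number of regressors $K$ grows in proportion to the sample size $N$. Suppose that the event probability is unrestricted and the two treatment errors are equally costly. Then ordinary least squares with threshold ½ asymptotically attains minimax regret among all statistical decision functions, randomized ones included, whenever $1<\lim N/K\le\alpha^*\approx25.28$. The constant is explicit and is the largest one valid for all regular regressors. With more data, maximum regret can nearly double. Two further results concern a version of least squares that uses the known covariate distribution. For covariate-specific welfare bounded away from 0 and 1, explicit regressor weights and thresholds attain minimax regret over a range of sample sizes. When the gap between the event probability and the optimal threshold is within $\delta$ of a linear function, and welfare lies in $[\delta,1-\delta]$, the minimax regret $\delta/2$ is attained at $N/K\to\pi/(8\delta^2)$.

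## 1. Introduction

A planner who uses plug-in prediction estimates the probability of a welfare-relevant event and treats the persons whose estimate exceeds a threshold. The rule is a deterministic function of the data. Yet minimax regret under ambiguity typically calls for randomization (Manski, 2009). It may therefore seem that plug-in prediction must fall short when the prediction model is misspecified.

Dominitz and Manski (2025), henceforth DM, found numerical evidence of an offsetting force. In one of their experiments, the maximum regret (MR) of a linear predictor is 0.34 with infinite data but 0.25 with forty observations. They conjectured that the uncontrolled randomization created by sampling may sometimes approximate the benefit of controlled randomization. They regarded algebraic analysis of least squares as intractable, and they left high-dimensional predictors for future work.

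There are two reasons to doubt that noise can be a full substitute. Its shape is dictated by the central limit theorem rather than by the decision problem. Moreover, it is centered at a biased prediction, and nature chooses the bias when it chooses the state.

This paper shows that noise can nevertheless be a full substitute. Let $N/K\to\alpha$ as $K\to\infty$, with atomless covariates and regressors that meet the conditions of Section 2.3.

1. Section 3 derives the regret of ordinary least squares (OLS), uniformly over all states of nature. With symmetric welfare and an unrestricted state space, OLS with threshold ½ is asymptotically minimax regret for every $\alpha\in(1,\alpha^*]$, where
$$\alpha^*=1+\gamma^{-2}\approx25.28,\qquad \gamma=\sup_{u>0}\frac1{u^2}\Big(u-\int_0^ue^{-t^2/2}dt\Big)\approx0.20295. \tag{1}$$
For every larger $\alpha$, there are regular regressors with which it is not.

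2. Section 4 allows welfare to vary with the covariates, within a compact subset of $(0,1)$. It gives regressor weights, thresholds, and a range of sample sizes at which plug-in prediction is asymptotically minimax regret. The range is sharp when welfare is constant.

3. Section 5 considers a model known to be accurate to within $\delta$, so that data are useful. Plug-in prediction with the conventional thresholds attains the minimax regret $\delta/2$ at $\alpha=\pi/(8\delta^2)$. With infinite data, its MR can be nearly $\delta$.

Sections 4 and 5 use the known covariate distribution in place of the sample Gram matrix. In all three results, the benchmark is the best MR that any rule can achieve with any finite amount of data.

**Related Literature.** Manski (2025) explains that sample data both inform and randomize choice. The closest exact result is in Stoye (2012). For one binary decision with a normal signal and a partially identified payoff, he shows that a threshold rule is minimax regret when the signal is noisy enough, and that adding noise restores optimality otherwise. Yata (2025) and Montiel Olea, Qiu, and Stoye (2026a, 2026b) extend this theory. The ratio $\sqrt{2/\pi}$ of noise to ambiguity in Section 5 is Stoye's. Here there is a continuum of decisions, outcomes are binary, and the bias at a given covariate value can greatly exceed the ambiguity. The normal equations allow this bias to be controlled on average.

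In machine learning, Friedman (1997) observed that variance lowers classification error at points where the bias has the wrong sign. Loog and Duin (2012) exhibited learning curves that are minimized at a finite sample size. Long and Servedio (2010) constructed small examples on which convex losses fail, and the example in Section 3.4 is in that spirit. Kearns, Schapire, and Sellie (1994) analyzed deliberately randomized rounding of least squares. The leave-one-out method of Appendix A follows El Karoui et al. (2013). Dobriban and Wager (2018) and Mai and Liao (2019) compute high-dimensional classification errors under specified data models. I know of no earlier result that gives a sharp range of sample sizes in which least squares is minimax over all conditional probabilities.

## 2. Plug-In Prediction and the Value of Randomization

### 2.1. Treatment Choice and Regret

I use the welfare normalization of DM. Covariates $x\in X$ have a known atomless distribution $P$. A state of nature is a measurable function $p_x=P(y=1|x)$. Treatment A yields expected welfare $1-p_x$, and treatment B yields the known value $U_x\in(0,1)$. Thus B is optimal when $p_x$ exceeds $c_x=1-U_x$.

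The data $\psi$ are $N$ independent draws of $(y,x)$. Given a statistical decision function (SDF) and a state, let $a_x$ be the probability across samples that a person with covariates $x$ receives B. Regret is
$$\mathrm{Reg}(p)=E[(p-c)^+-a(p-c)], \tag{2}$$
and MR is its supremum over the state space. A plug-in rule chooses B when a prediction exceeds a threshold $t_x$.

### 2.2. What Controlled Randomization Achieves

The minimax regret rule without data assigns B with probability $U_x$ (Manski, 2009). The welfare gain of an SDF over this rule is
$$\mathrm{Gain}(p)=E[(a-U)(p-c)].$$
Convexity gives $(p-c)^+\le Up$, with equality at $p\in\{0,1\}$. Hence
$$\mathrm{Reg}(p)\le E[U(1-U)]-\mathrm{Gain}(p), \tag{3}$$
with equality when $p$ takes only the values 0 and 1.

The following lower bound is a standard no-free-lunch argument; compare Stoye (2009).

**Lemma 1.** *Let $\underline p_x<c_x<\overline p_x$ on a set $X_0\subset X$. Suppose that the state space contains every $p$ that lies between $\underline p$ and $\overline p$ on $X_0$ and equals a given function elsewhere. For every $N$, every SDF, randomized or not, has*
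$$\mathrm{MR}\ge E\big[1_{X_0}\,(\overline p-c)(c-\underline p)/(\overline p-\underline p)\big].$$

*Proof.* Divide $X_0$ into $M$ cells of equal probability and draw an independent uniform variable for each. Set $p_x=\overline p_x$ if the variable for the cell of $x$ is below $(c_x-\underline p_x)/(\overline p_x-\underline p_x)$, and set $p_x=\underline p_x$ otherwise. Then $p_x$ has mean $c_x$, and the mean of $(p_x-c_x)^+$ is the integrand above.

With probability at least $1-N/M$, no observation falls in the cell of $x$. Conditional on this event, the decision at $x$ is independent of $p_x$. So the mean of $a_x(p_x-c_x)$ is at most $N/M$. Regret outside $X_0$ is nonnegative. Let $M\to\infty$. ∎

With the unrestricted state space, minimax regret is therefore $E[U(1-U)]$. By (3), a sequence of rules attains it asymptotically if $\inf_p\mathrm{Gain}(p)\ge-o(1)$.

### 2.3. The Regressors

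For each $K$ there is a covariate space and a vector of regressors $v=v(x)\in\mathbb R^K$. Linear transformation does not change least squares predictions, so I normalize $E[vv']=I$. Limits are taken as $K\to\infty$ and $N/K\to\alpha$. Call the regressors *regular* if they satisfy these conditions:

- **(C1)** $E(u'v)^8$ is bounded, uniformly over $K$ and unit vectors $u$.
- **(C2)** $E(v'Av-\mathrm{tr}A)^2=o(K^2)$, uniformly over symmetric $A$ with $\|A\|\le1$.
- **(C3)** For some $\ell>0$, the smallest eigenvalue of $S=N^{-1}\sum_iv_iv_i'$ exceeds $\ell$ with probability tending to one.

For $\alpha>1$, the conditions hold for i.i.d. standardized regressors with a finite eighth moment, (C3) being the theorem of Bai and Yin (1993). They place no restriction on how $y$ depends on $x$. Below, $\Phi$ and $\phi$ are the standard normal distribution function and density.

## 3. Maximum Regret of Ordinary Least Squares

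### 3.1. Treatment Probabilities in Every State

Let $\hat p_x$ be ½ plus the OLS prediction of $y-\frac12$ from $v$. With an intercept, this is the usual linear probability model. Let $q_x$ be its population counterpart, and put
$$\sigma_p^2=E(y-q)^2/(\alpha-1).$$

**Proposition 1.** *Let the regressors be regular, $1<\alpha<\infty$, and $\eta>0$. For the rule that chooses B when $\hat p_x>t_x$,*
$$E\,\big|a_x-\Phi\big((q_x-t_x)/\sigma_p\big)\big|\to0,$$
*uniformly over all states and all thresholds with values in $[\eta,1-\eta]$. When $\sigma_p=0$, the normal term is read as $1[q_x>t_x]$.*

Appendix A gives the proof. Inserting the normal term in (2) yields MR up to $o(1)$, for any welfare function and any state space.

### 3.2. The Critical Sample Size

**Theorem 1.** *Let $U_x=t_x=\frac12$ and let the state space be unrestricted, so that minimax regret is $\frac14$. Consider the OLS plug-in rule.*

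*(a) If $1<\alpha\le\alpha^*$ and the regressors are regular, then $\inf_p\mathrm{Gain}(p)\ge-o(1)$ and $\mathrm{MR}\to\frac14$.*

*(b) For every $\alpha>\alpha^*$, there are regular regressors with $\liminf\mathrm{MR}>\frac14$.*

*(c) For every $\varepsilon>0$, there are regular regressors with $\liminf \mathrm{MR}\ge\frac12-\varepsilon$ for all sufficiently large $\alpha$. The same bound holds when $N\to\infty$ with $K$ fixed.*

Part (a) says more than equality of worst cases. Up to a uniformly vanishing error, OLS does at least as well as the optimal lottery in every state. Part (c) says that additional data can destroy this guarantee almost completely, since regret never exceeds ½.

### 3.3. Why the Bias Is Harmless Below the Critical Size

This section proves part (a). Write $F=2p-1$ and $G=2q-1$. Then $|F|\le1$, and the normal equations give
$$E[FG]=E[G^2]\equiv R\le1. \tag{4}$$
Put $s^2=4\sigma_p^2=(1-R)/(\alpha-1)$ and $T(u)=\int_0^ue^{-t^2/2}dt$. By Proposition 1, uniformly in the state,
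$$\mathrm{Gain}(p)=\tfrac12\phi(0)\,E[F\,T(G/s)]+o(1). \tag{5}$$
It suffices to show that the expectation is nonnegative. If $R=1$, then $F=G$ and this is clear. Suppose that $R<1$.

Define the odd increasing function $J(w)=4\gamma T(w/2\gamma)$. By (1),
$$2w-w^2\le J(w)\le2w\quad\text{for }w\ge0.$$
In particular, $J(w)\ge1$ for $w\ge1$. I claim that, for every $\mu\in(0,1]$ and every real $w$,
$$|J(w)-(1+\mu)w|\le\mu w^2+\frac{(1-\mu)^2}{4\mu}. \tag{6}$$
By oddness, take $w\ge0$. Three inequalities establish the claim.

- For all such $w$, $J(w)-(1+\mu)w\le(1-\mu)w\le\mu w^2+(1-\mu)^2/4\mu$.
- For $w\le1$, $(1+\mu)w-J(w)\le\mu w^2-(1-\mu)w(1-w)\le\mu w^2$.
- For $w\ge1$, $(1+\mu)w-J(w)\le(1+\mu)w-1\le\mu w^2+(1+\mu)^2/4\mu-1$, which is the right side of (6).

Let $\tau=\gamma/s$, so that $J(2\tau G)=4\gamma T(G/s)$. Apply (6) at $w=2\tau G$ and use (4):
$$E[FJ(2\tau G)]\ge2(1+\mu)\tau R-4\mu\tau^2R-\frac{(1-\mu)^2}{4\mu}. \tag{7}$$

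If $\tau\le\frac12$, choose $\mu=1$. The right side is then $4\tau R(1-\tau)\ge0$.

If $\tau>\frac12$, put $\Lambda=4\tau^2R-2\tau R+\frac14\ge\frac14$ and choose $\mu=1/(2\sqrt\Lambda)$. The right side is then $2\tau R+\frac12-\sqrt\Lambda$. This has the sign of
$$(2\tau R+\tfrac12)^2-\Lambda=4\tau R\,[1-\tau(1-R)].$$
When $\alpha\le\alpha^*$, we have $\tau(1-R)=\gamma\sqrt{(\alpha-1)(1-R)}\le1$. So the expectation in (5) is nonnegative, and it is positive whenever $R>0$. Inequality (3) and Lemma 1 complete the proof of (a). ∎

### 3.4. Failure Above the Critical Size

Fix $g_0\in(0,1)$ and a small $\epsilon>0$. Let $\eta>0$ solve
$$(1-\epsilon)\eta(1+\eta)=\epsilon g_0(1-g_0). \tag{8}$$
Let $\zeta$ be a symmetric covariate with $|\zeta|=g_0$ with probability $\epsilon$ and $|\zeta|=\eta$ otherwise. The regressors are a constant, standardized $\zeta$, and $K-2$ standard normal variables, independent of each other and of $\zeta$. Appendix B verifies that they are regular.

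Consider the state with $F=\mathrm{sign}\,\zeta$ where $|\zeta|=g_0$ and $F=-\mathrm{sign}\,\zeta$ where $|\zeta|=\eta$. Along the four ordered values of $\zeta$, the event probabilities are 0, 1, 0, 1. By symmetry and (8), $F-\zeta$ is orthogonal to all the regressors. Hence $G=\zeta$, and
$$E[F\,T(G/s)]=\epsilon T(g_0/s)-(1-\epsilon)T(\eta/s). \tag{9}$$

For part (b), let $k=\sqrt{\alpha-1}>1/\gamma$. By (1), some $u>0$ satisfies $u-T(u)>u^2/k$. This forces $u<k$, so we may take $g_0=u/k$. As $\epsilon\to0$, we have $R\to0$, $s\to1/k$, and $\eta/\epsilon\to g_0(1-g_0)$. Thus (9) divided by $\epsilon$ tends to
$$T(u)-u+u^2/k<0.$$
For a small fixed $\epsilon$, the limiting gain is negative. Equality holds in (3), so limiting regret exceeds ¼.

For part (c), fix $g_0=\frac12$ and a small $\epsilon\le2\varepsilon/3$. The sign of $G$ is wrong on a set of probability $1-\epsilon$. Regret therefore tends to $(1-\epsilon)/2$ as $\alpha\to\infty$, and also as $N\to\infty$ with $K$ fixed. ∎

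In this example, a large-sample regression on the constant and $\zeta$ alone has MR close to ½. Adding enough normal regressors to bring $N/K$ into $(1,\alpha^*]$ lowers MR to ¼, although they have no predictive value in the state just considered.

## 4. Welfare That Varies with the Covariates

### 4.1. Least Squares with a Known Covariate Distribution

The noise in OLS depends on the state. Because $P$ is known, there is a version of least squares whose noise does not, to first order:
$$\tilde p_x=c_x+v(x)'\Big\{N^{-1}\sum_iv_i(y_i-\tfrac12)-E[v(c-\tfrac12)]\Big\}. \tag{10}$$
When $c-\frac12$ is linear in $v$, this is the OLS formula with $S$ replaced by its expectation. Write $f=p-c$, and let $g$ be the projection of $f$ on the regressors. The mean of $\tilde p_x$ is $c_x+g_x$.

**Proposition 2.** *Let $v_0$ satisfy (C1) and (C2), and let $0<\alpha<\infty$. Let the weights $\omega_x$ lie between fixed positive constants, with $E\omega^2=1$. Use in (10) the regressors $\omega_xv_0(x)$, normalized as in Section 2.3, and put $\sigma_x=\omega_x/(2\sqrt\alpha)$. For the rule that chooses B when $\tilde p_x>t_x$,*
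$$E\,\big|a_x-\Phi\big((c_x+g_x-t_x)/\sigma_x\big)\big|\to0,$$
*uniformly over all states and all real thresholds.*

Appendix B gives the proof.

### 4.2. Weights, Thresholds, and Sample Size

Let $U_x$ have a fixed distribution on a compact subset of $(0,1)$. Put $z_x=\Phi^{-1}(U_x)$ and choose
$$\omega_x\propto\phi(z_x),\qquad t_x=c_x-z_x\sigma_x. \tag{11}$$
The threshold makes the treatment probability equal $U_x$ where $g_x=0$. The weights make its slope there the same for all $x$.

For $U=\Phi(z)$, define
$$D_U(u)=\Phi(z+u)-U-\phi(z)u,\qquad \Gamma(U)=\sup_{u\ne0}\frac{\max\{-UD_U(u),\,(1-U)D_U(u)\}}{\phi(z)^2u^2}.$$
Taylor's theorem shows that $\Gamma$ is bounded on compact subsets of $(0,1)$. Let $\bar\Gamma=\operatorname{ess\,sup}\Gamma(U_x)$, and put
$$\alpha_U=\big(4\bar\Gamma^2E[\phi(z)^2]\big)^{-1}.$$

**Theorem 2.** *Let $v_0$ satisfy (C1) and (C2), and use (10) and (11) with the unrestricted state space. If $0<\alpha\le\alpha_U$, then $\mathrm{MR}\to E[U(1-U)]$, the minimax regret over all SDFs. If $U_x$ is constant and $\alpha>\alpha_U$, there are regressors satisfying (C1) and (C2) with $\liminf\mathrm{MR}>U(1-U)$.*

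*Proof.* Write $\sigma_x=\rho\,\phi(z_x)$, where $\rho=(4\alpha E[\phi(z)^2])^{-1/2}$. Put $u_x=g_x/\sigma_x$. By Proposition 2 and the identity $E[fg]=E[g^2]$,
$$\mathrm{Gain}(p)=E[(\Phi(z+u)-U)f]+o(1)=\frac{E[g^2]}{\rho}+E[D_U(u)f]+o(1). \tag{12}$$
Since $-(1-U)\le f\le U$, we have $D_U(u)f\ge-\bar\Gamma g^2/\rho^2$. Therefore, uniformly in the state,
$$\mathrm{Gain}(p)\ge\frac1\rho\Big(1-\frac{\bar\Gamma}\rho\Big)E[g^2]-o(1). \tag{13}$$
The coefficient is nonnegative exactly when $\alpha\le\alpha_U$. The first claim follows from (3) and Lemma 1. Appendix B proves the second. ∎

For constant welfare, one-dimensional numerical maximization gives $\alpha_U=\gamma^{-2}\approx24.3$ at $U=0.5$, about 10.9 at $U=0.4$, and about 2.1 at $U=0.2$. Noise thus substitutes for randomization over a narrower range when losses are asymmetric.

### 4.3. The Gain When the Regressors Are Informative

The coefficient in (13) is largest at $\alpha=\alpha_U/4$. With $U_x=\frac12$, this is about six observations per regressor, and
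$$\mathrm{Reg}(p)\le\tfrac14-\kappa_0E[g^2]+o(1),\qquad \kappa_0=\phi(0)/2\gamma\approx0.983. \tag{14}$$
Randomized rounding of the population fit achieves coefficient 1 (Kearns, Schapire, and Sellie, 1994).

No SDF achieves a coefficient above 1 for all regressors. To see this, let one regressor be proportional to a covariate $\zeta\in\{-1,0,1\}$. Consider the states with $p=(1+\zeta)/2$ where $\zeta\ne0$. All have $E[g^2]\ge P(\zeta\ne0)/4$, while Lemma 1 gives MR of at least $P(\zeta=0)/4$ over them. So sampling noise alone secures 98 percent of the best possible guarantee of the form (14).

## 5. Nearly Correct Prediction Models

In an unrestricted state space, data cannot lower minimax regret. Now suppose that the model is known to be approximately correct. Fix $\delta>0$ with $\delta\le U_x\le1-\delta$ for all $x$, and take the state space
$$S_\delta=\{p:\ \sup_x|p_x-c_x-v(x)'b|\le\delta\ \text{ for some }b\in\mathbb R^K\}.$$
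When $c$ is linear in the regressors, this simply says that $p$ is within $\delta$ of a linear probability model. The coefficients are unknown. With an intercept and constant welfare, $S_\delta$ contains $p\equiv0$ and $p\equiv1$, so a planner without data still has MR of at least $U(1-U)$.

**Theorem 3.** *Let $v$ satisfy (C1) and (C2). Use the predictor (10), with no weights, and the thresholds $t_x=1-U_x$.*

*(a) For every $N$, every SDF has MR at least $\delta/2$ on $S_\delta$.*

*(b) If $\alpha=\pi/(8\delta^2)$, the MR of the plug-in rule on $S_\delta$ tends to $\delta/2$.*

*(c) For constant welfare and every $\varepsilon>0$, there are such regressors with $\liminf\mathrm{MR}\ge(1-\varepsilon)\delta$ for all sufficiently large $\alpha$. The same bound holds when $N\to\infty$ with $K$ fixed.*

*Proof.* Part (a) is Lemma 1 with bounds $c\pm\delta$. For part (c), use the regressors of Section 3.4 and the state $p=c+\delta F$. Then $g=\delta\zeta$ has the wrong sign with probability $1-\epsilon$, and each error costs $\delta$.

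For part (b), Proposition 2 applies with $\sigma_x=\delta\sqrt{2/\pi}$. Measure $f$ and $g$ in units of $\delta$, and let $H(g)=2\Phi(g\sqrt{\pi/2})-1$. This function is odd and is concave on $[0,\infty)$, with $H'(0)=1$. Uniformly in the state,
$$\mathrm{Reg}(p)=\tfrac\delta2\,E[\,|f|-H(g)f\,]+o(1). \tag{15}$$

Write $f=f_0+r$, where $f_0$ is linear in $v$ and $|r|\le1$. Put $d=|f-g|$. The residual $f-g$ is orthogonal to $g-f_0=r-(f-g)$. Hence
$$E[d^2]=E[(f-g)r]\le E[d]. \tag{16}$$
It therefore suffices to prove that, for all real $f$ and $g$,
$$|f|-H(g)f\le1-d+d^2. \tag{17}$$
By symmetry, take $f\ge0$.

If $g\le0$, then $f=d-|g|$ and $1-H(g)\le1+|g|$. The right side of (17) exceeds the left by at least
$$1-d+d^2-(d-|g|)(1+|g|)=(d-1)^2-(d-1)|g|+g^2\ge0.$$

If $g>0$, put $m=1-H(g)\in(0,1)$. Since $f\le g+d$, the difference is at least
$$1-d+d^2-m(g+d)\ge\tfrac14(1-m)(3+m)-mg.$$
The normal tail is log-concave, so $m\le e^{-g}$. Thus $g\le\log(1/m)\le(1-m)/\sqrt m$. It follows that
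$$mg\le\sqrt m\,(1-m)\le\tfrac14(1-m)(3+m),$$
because $3+m-4\sqrt m=(1-\sqrt m)(3-\sqrt m)\ge0$.

This proves (17). By (16), the expectation in (15) is at most 1. ∎

For example, if the model is accurate to within 0.05, about 157 observations per regressor attain minimax regret asymptotically. No larger sample can improve on this, however it is used.

## 6. Conclusion

For least squares prediction with many regressors, uncontrolled randomization can do more than approximate controlled randomization. It attains the same MR, at sample sizes that can be written down. A planner with a larger sample can recover the guarantees by fitting the model to a subsample of the right size. Averaging the resulting decisions across subsamples, as in Bühlmann and Yu (2002), gives a fractional rule with the same regret.

The results have limits. They are asymptotic in $K$, so they do not cover the two-parameter experiments of DM. The critical sizes are sharp across regressors, and particular regressors may tolerate more data. The criterion is the worst case, and more data can be valuable in other states. The critical sample size for logit prediction remains open.

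## Appendix A: Proof of Proposition 1

It suffices to treat a sequence of states and thresholds along which $R\to R_0$. Put $Y=2y-1$ and $\theta=E[vY]$, so that $G=v'\theta$ and $R=|\theta|^2$. Let $\hat\theta$ be the OLS coefficient of $Y$ on $v$, taking the shortest one if it is not unique. Let $v=v(x)$ belong to a person drawn independently of the sample, and let $E_\psi$ average over samples given $x$. The main task is to show that, for every real $\xi$,
$$E\,\big|E_\psi e^{i\xi(v'\hat\theta-G)}-e^{-\xi^2s_0^2/2}\big|\to0,\qquad s_0^2=\frac{1-R_0}{\alpha-1}. \tag{18}$$

**Step 1: Ridge regression.** Fix $\lambda>0$. Constants $C$ may depend on $\lambda$ but not on the state. Let $Q=(S+\lambda I)^{-1}$ and $b=QN^{-1}\sum_jv_jY_j$. The subscript $-j$ means that observation $j$ is omitted from the sums.

Comparing the ridge objective with its value at zero shows that $|b|^2$ and $|b_{-j}|^2$ are at most $1/\lambda$. Also $\|Q_{-j}\|\le1/\lambda$. Put
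$$r_j=Y_j-v_j'b_{-j},\qquad h_j=v_j'Q_{-j}v_j/N.$$
The normal equations give
$$b-b_{-j}=\frac{Q_{-j}v_jr_j}{N(1+h_j)},\qquad \lambda b=\frac1N\sum_j\frac{v_jr_j}{1+h_j}. \tag{19}$$
Let $E_j$ average over observation $j$ alone. By (C1), $E_jr_j^8\le C$ and $E|v_j|^8\le CK^4$.

**Step 2: Concentration.** For any bounded vector $u$ that does not depend on observation $j$, (19) and (C1) give
$$E[u'(b-b_{-j})]^2\le C/N^2,\qquad E|b-b_{-j}|^4\le C/N^2.$$
Use these with $u=\theta$ and $u=b_{-j}$. The Efron–Stein inequality shows that $\theta'b$ and $|b|^2$ have variances $O(1/N)$. Hence, along a subsequence,
$$E_1r_1^2=1-2\theta'b_{-1}+|b_{-1}|^2\to\beta\quad\text{in }L^2,$$
for a constant $\beta$.

A rank-one change alters $\mathrm{tr}\,Q$ by at most $1/\lambda$. So $\mathrm{tr}\,Q/N$ also has variance $O(1/N)$. By (C2), $h_1-E\,\mathrm{tr}\,Q/N\to0$ in $L^2$. Taking the expected trace of $(S+\lambda I)Q=I$ gives
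$$K/N=\lambda E\,\mathrm{tr}\,Q/N+E[h_1/(1+h_1)].$$
Therefore $h_1\to h$ in $L^2$, where $h$ is the unique positive root of
$$1/\alpha=\lambda h+h/(1+h). \tag{20}$$

**Step 3: A Stein identity conditional on $x$.** Put $W=v'b$, $W_{-1}=v'b_{-1}$, $\Delta=W-W_{-1}$, and $\Theta(w)=e^{i\xi w}$. Write $\simeq$ when the mean absolute difference between two functions of $x$ tends to zero, uniformly for bounded $\xi$. By (19) and exchangeability,
$$\lambda E_\psi[W\Theta(W)]=E_\psi\Big[\frac{v'v_1r_1}{1+h_1}\,\Theta(W_{-1}+\Delta)\Big]. \tag{21}$$
Expand $\Theta$ around $W_{-1}$. Note that $E\Delta^2=O(1/N)$ and that $W$ is bounded in $L^2$.

*The remainder.* Integrating first over $v$ and using (C1),
$$E\big[|v'v_1|\,|r_1|\,\Delta^2\big]\le CN^{-2}E\big[|v_1|^3|r_1|^3\big]=O(N^{-1/2}).$$

*The constant term.* We have $E_1[v_1r_1]=\theta-b_{-1}$. Let
$$e=E_1\big[v_1r_1\{(1+h_1)^{-1}-(1+h)^{-1}\}\big].$$
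The coordinates of $v_1$ are orthonormal, so Bessel's inequality gives
$$E|e|^2\le E\big[r_1^2\{(1+h_1)^{-1}-(1+h)^{-1}\}^2\big]\to0.$$
Since $e$ is independent of $v$, also $E(v'e)^2\to0$. Thus the constant term is $\simeq E_\psi[(G-W)\Theta(W)]/(1+h)$.

*The linear term.* This equals $E_\psi[\Theta'(W_{-1})\,v'MQ_{-1}v/N]$, where
$$M=E_1\big[v_1v_1'r_1^2/(1+h_1)^2\big].$$
By (C1), $\|M\|\le C$. Apply (C2) to the symmetric part of $MQ_{-1}$. The quadratic form may then be replaced by
$$\mathrm{tr}(MQ_{-1})/N=E_1\big[h_1r_1^2/(1+h_1)^2\big],$$
which tends in $L^1$ to $h\beta/(1+h)^2$.

Put $\kappa=1/[1+\lambda(1+h)]$ and $s_\lambda^2=\kappa h\beta/(1+h)$. Collecting terms in (21),
$$E_\psi[(W-\kappa G)\Theta(W)]\simeq s_\lambda^2\,E_\psi\Theta'(W). \tag{22}$$
So $\chi(\xi)=E_\psi e^{i\xi(W-\kappa G)}$ satisfies $\chi'(\xi)+\xi s_\lambda^2\chi(\xi)\simeq0$, with $\chi(0)=1$. Integration yields
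$$\chi(\xi)\simeq e^{-\xi^2s_\lambda^2/2}. \tag{23}$$

**Step 4: The variance.** Both $W$ and $G$ have bounded fourth moments. Hence (23) gives $E(W-\kappa G)^2\to s_\lambda^2$. Similarly, (22) at $\xi=0$ gives $E[G(W-\kappa G)]\to0$. Since $E[GW]=\theta'Eb$ and $EW^2=E|b|^2$,
$$\beta=1-2\kappa R_0+\kappa^2R_0+s_\lambda^2.$$
Together with the definition of $s_\lambda^2$, this determines $s_\lambda^2$ uniquely, so the subsequence was unnecessary. As $\lambda\downarrow0$, (20) gives $h/(1+h)\to1/\alpha$ and $\kappa\to1$. Thus $s_\lambda^2\to s_0^2$.

**Step 5: Removing the ridge.** On the event in (C3), $\hat\theta'S\hat\theta\le1$ implies $|\hat\theta|\le\ell^{-1/2}$. There $\hat\theta-b=\lambda Q\hat\theta$, so $|\hat\theta-b|\le\lambda\ell^{-3/2}$. Hence
$$E\,|e^{i\xi v'\hat\theta}-e^{i\xi W}|\le|\xi|\lambda\ell^{-3/2}+o(1).$$
Letting $K\to\infty$ in (23) and then $\lambda\downarrow0$ proves (18).

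**Step 6: Treatment probabilities.** Integrate (18) against $e^{-|\xi|}d\xi$. By Lévy's continuity theorem and Markov's inequality, the law of $v'\hat\theta-G$ given $x$ converges weakly to $N(0,s_0^2)$, in probability over $x$.

If $s_0>0$, the limit is continuous. The distribution functions then converge uniformly, which proves the proposition.

If $s_0=0$, then $E(Y-G)^2=1-R\to0$ and $v'\hat\theta-G\to0$ in probability. The thresholds are bounded away from 0 and 1. So both $a_x$ and its normal approximation approach $y$ in mean. ∎

## Appendix B: Remaining Details

**Regularity of the examples.** Let $v$ consist of two bounded orthonormal regressors and $K-2$ independent standard normal variables, independent of the first two. Condition (C1) is immediate, and the expectation in (C2) is $O(K)$.

For (C3), write the sample regressor matrix as $[V,Z]$, where $V'V/N\to I_2$. After projecting off the columns of $V$, the matrix $Z$ is an $(N-2)\times(K-2)$ Gaussian matrix in suitable coordinates. With probability tending to one, its smallest singular value is at least $C_1\sqrt N$ for some $C_1>0$, and $\|Z\|\le C_2\sqrt N$ (Bai and Yin, 1993). Then
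$$N^{-1/2}|Vb_0+Zb_1|\ge\max\{C_1|b_1|,\ \tfrac12|b_0|-C_2|b_1|\}.$$
The right side is bounded away from zero on the unit sphere.

**Proof of Proposition 2.** The normalized regressors are $v=\Sigma^{-1/2}\omega v_0$, where $\Sigma=E[\omega^2v_0v_0']$. The eigenvalues of $\Sigma$ lie between fixed positive constants, so $v$ satisfies (C1). By (C2),
$$|v|^2/K-\omega^2\,\mathrm{tr}(\Sigma^{-1})/K\to0\quad\text{in }L^2.$$
Taking expectations shows that $\mathrm{tr}(\Sigma^{-1})/K\to1$. Hence $|v|^2/K-\omega^2\to0$.

Given $x$, the random part of (10) is the average of the i.i.d. variables $v(x)'v_i(y_i-\frac12)$. Their second moment is $|v(x)|^2/4$ in every state. Their third absolute moment is at most $C|v(x)|^3$. Their mean is the projection of $p-\frac12$, whose square has expectation at most ¼.

Thus, outside a set of $x$ of probability $o(1)$, uniformly in the state, the variance of $\tilde p_x$ is $\sigma_x^2(1+o(1))$. At these $x$, the Berry–Esseen error is $O(N^{-1/2})$. ∎

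**Sharpness in Theorem 2.** Let $U$ be constant and $\alpha>\alpha_U$, so that $\rho<\Gamma(U)$. Then there are $u_*\ne0$ and $f_*\in\{U,-c\}$ with
$$D_U(u_*)f_*+\rho\,\phi(z)^2u_*^2<0.$$
Put $g_*=\rho\,\phi(z)u_*$ and $m_1=\min(U,c)/2$.

Divide the population into three groups. The first has probability $\epsilon$, and in it $\zeta=g_*$ and $f=f_*$. The other two have equal probability, and in them $\zeta=\pm\eta$. In these two groups, let $f$ take the values $U$ and $-c$, as a function of a further covariate, with means $m_0\pm m_1$. Choose $m_0$ and $\eta$ to solve
$$(1-\epsilon)m_0=-\epsilon(f_*-g_*),\qquad (1-\epsilon)(m_1-\eta)\eta=-\epsilon(f_*-g_*)g_*.$$
For small $\epsilon$, there is a solution with both $m_0$ and $\eta$ of order $O(\epsilon)$, so these means are feasible.

Take as regressors a constant, standardized $\zeta$, and $K-2$ independent normal variables. The two equations make $f-\zeta$ orthogonal to them, so $g=\zeta$. By (12), the limiting gain is
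$$\epsilon\,[D_U(u_*)f_*+\rho\,\phi(z)^2u_*^2]+O(\epsilon^2),$$
which is negative for small $\epsilon$. The state takes only the values 0 and 1, so equality holds in (3). ∎
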